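\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Lower bounds in differential privacy:\\ integral versus fractional databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Our subject is the noise that a curator must add in order to answer counting queries privately. Geometric lower bounds on this noise, beginning with those of Hardt and Talwar~\cite{HT10}, assume that the mechanism is private and accurate even on \emph{fractional} databases, whose counts are real numbers. De~\cite{De12} removed the assumption for certain random queries, and asked whether a mechanism for integral databases always gives one for fractional databases.

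We show that it does, with the same privacy and a constant factor more noise, whenever the bound $n$ on the database size is at least the universe size $d$. This holds for every counting query, every norm on the answers, and $(\eps,\delta)$-differential privacy with $\eps\le 1$ and $0\le\delta\le\eps/20$. In this range, every lower bound for fractional databases is therefore a lower bound for integral ones, up to an absolute constant.

For $(\eps,0)$-differential privacy with $\eps\le1$, we also obtain results on counting queries that need no relation between $n$ and $d$:
\begin{itemize}
\item Every lower bound proved by packing fractional databases holds for integral databases of the same size, up to an absolute constant.
\item In particular, the volume lower bound of~\cite{HT10} holds for every counting query of arity $k$ on integral databases of size $O(k/\eps)$.
\item The optimal noise in the two models differs by a factor of $O(\log^2(2+\eps n))$.
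\end{itemize}

The result for $n\ge d$ rests on a scheme for secret sharing a fractional database among integral ones. Finally, we prove that schemes of this kind require $n=\Omega(d)$, once $n$ exceeds a constant. Whether the constant factor can be reached by other means when $n\ll d$ remains open.
\end{abstract}

\section{Introduction}

A database is a histogram, and its entries count people. It is nevertheless convenient to let the entries be real numbers. The possible answers to a counting query then fill a convex body, and Hardt and Talwar~\cite{HT10} showed how the volume of this body bounds the noise from below. Later work on mechanisms that are nearly optimal for each query adopted the same model~\cite{BDKT12,NTZ13}. For upper bounds the change of model is harmless. For lower bounds it is an assumption, since it requires the mechanism to behave well on inputs that never occur.

De~\cite[Section 3]{De12} drew attention to this point. He left open whether every mechanism for integral databases yields a comparable mechanism for fractional ones. He worked around the question by building integral databases from combinatorial designs, which recovers the bound of~\cite{HT10} for random sign queries. We ask how far this result can be taken: to which queries, to which notions of privacy, and to which methods of proof.

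We first fix the model. An \emph{integral database} is an element of $(\Z^+)^d$, and a \emph{fractional database} is an element of $(\R^+)^d$; zero entries are allowed. The size of a database is its $\ell_1$ norm. We write $\cD_n$ and $\cR_n$ for the sets of integral and fractional databases of size at most $n$, where $n$ is a positive integer or $\infty$. A \emph{counting query} of arity $k$ is a linear map $F:\R^d\to\R^k$. Errors are measured in an arbitrary norm $\|\cdot\|$ on $\R^k$, whose closed unit ball is $B$. We put
$$
K=\{F(x):\|x\|_1\le1\},\qquad \kappa=\max_i\|F(e_i)\|,
$$
so that $K\subseteq\kappa B$. We always assume $F\neq0$.

\begin{definition}[\cite{DMNS06,DKMMN06}]
A mechanism $M$ is $(\eps,\delta)$-differentially private on a set of databases if, for all $x,x'$ in the set with $\|x-x'\|_1\le1$ and all events $S$,
$$
\Pr[M(x)\in S]\le e^{\eps}\,\Pr[M(x')\in S]+\delta .
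$$
When $\delta=0$ we say that $M$ is $\eps$-differentially private.
\end{definition}

The base $2$ used in~\cite{De12} only rescales $\eps$. The mechanisms that we construct satisfy a stronger condition, which makes the resulting transfer of lower bounds more general.

\begin{definition}
A mechanism $M$ is smoothly $(\eps,\delta)$-private on a set of fractional databases if, whenever $t=\|x-x'\|_1\le1$, every event $S$ satisfies
$$
\Pr[M(x)\in S]\le e^{\eps t}\,\Pr[M(x')\in S]+\delta t .
$$
\end{definition}

\begin{definition}
A mechanism $M$ for $F$ has noise $\eta$ if $\Pr[\|M(x)-F(x)\|\le\eta]\ge0.99$ for every $x$ in its domain. It has expected noise $\eta$ if $\E\|M(x)-F(x)\|\le\eta$ for every such $x$.
\end{definition}

The difficulty in De's question lies in keeping the noise small. Privacy alone is easy to extend. Borgs, Chayes, Smith and Zadik~\cite{BCSZ18} extend any $\eps$-differentially private mechanism to any larger metric space at the cost of doubling $\eps$, with no promise of accuracy at the new points. One can also round each entry independently at random and run the given mechanism. But for the single query $\sum_ix_i$, this rounding introduces error of order $\sqrt d$, whereas noise $O(1/\eps)$ suffices.

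Besides~\cite{De12}, two earlier comparisons of the models are close to ours. Hardt and Talwar~\cite{HT10} carried their volume bound over to integral databases when $\eps$ is small enough, depending on the query, and the databases have size $\Omega(dk/\eps)$. Nikolov, Talwar and Zhang~\cite{NTZ13}, building on~\cite{MN12}, matched mechanisms for fractional databases against discrepancy lower bounds for integral ones. For the Euclidean norm and every $n$, this places the two models within a factor polylogarithmic in $k$, $d$ and (when $\delta>0$) $1/\delta$. We know of no earlier comparison that loses only a constant for all queries.

Our results are as follows. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. Some are very large, and we have not tried to reduce them.
\begin{enumerate}
\item For $\eps$-differential privacy with $\eps\le1$, packing arguments may use fractional databases at the cost of a constant factor (Theorem~\ref{thm:cover} and Corollary~\ref{cor:pack}). Thus, for every counting query and every norm, the noise on $\cD_n$ is
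$$
\Omega\Big(\min\{n,k/\eps\}\cdot\big(\vol(K)/\vol(B)\big)^{1/k}\Big).
$$
This extends De's bound from random queries to all queries, with his database size $O(k/\eps)$.
\item For $\eps$-differential privacy with $\eps\le1$ and any finite $n$, noise $\eta$ on $\cD_n$ implies noise $O(\eta\log^2(2+\eps n))$ on $\cR_n$ (Corollary~\ref{cor:log}). The factor does not depend on $d$, $k$ or the norm.
\item Our main result is that for $n\ge d$, $\eps\le1$ and $0\le\delta\le\eps/20$, noise $\eta$ on $\cD_n$ implies noise $O(\eta)$ on $\cR_n$ (Theorem~\ref{thm:main}). This answers De's question for counting queries in that range, which includes the unbounded databases of~\cite{HT10}. The proof writes a fractional database as a weighted sum of random integral ones (Theorem~\ref{thm:share}).
\item A sharing scheme with constant total weight and constant privacy loss requires $n=\Omega(d)$, once $n$ exceeds a constant (Theorem~\ref{thm:limit}). This limits the method; it does not separate the two models.
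\end{enumerate}
For $n<d$ we do not know whether the logarithms in the second item are needed, and we prove no comparison for $\delta>0$.

\section{Volume lower bounds for every counting query}\label{sec:volume}

The packing argument of~\cite{HT10,De12} shows that a few balls cover the answers of all small integral databases. In this section we show that a few balls cover the convex hull of those answers as well.

\begin{theorem}\label{thm:cover}
Let $0<\eps\le1$, and suppose that the counting query $F$ has an $\eps$-differentially private mechanism on $\cD_n$ with noise $\eta$. Then for every real $0<r\le n$, the body $rK$ can be covered by at most $e^{256\eps r}$ balls of radius $40\eta$.
\end{theorem}

We first explain the idea. The usual way to cover a convex hull is Maurey's method~\cite{Pis81}, which replaces a fractional database by a random sample from it. As noted above, the error of sampling may be far larger than $\eta$. We therefore condition the sample on the output of the mechanism. Accuracy makes the conditioned sample close to its own mean. Privacy makes that mean account for a constant fraction of the original database. This use of a posterior distribution is in the spirit of~\cite{MMPRTV10,JLNRSS20}.

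We will use the following standard bound several times.

\begin{claim}\label{clm:two}
Let $0<\eps\le1$ and $0\le\delta\le\eps/20$. If $F$ has an $(\eps,\delta)$-differentially private mechanism on $\cD_n$ with noise $\eta$, then $\kappa\min\{n,\lfloor1/\eps\rfloor\}\le2\eta$. In particular, $\kappa\min\{n,1/\eps\}\le4\eta$.
\end{claim}
\begin{proof}
Let $t=\min\{n,\lfloor1/\eps\rfloor\}$ and choose $i$ with $\|F(e_i)\|=\kappa$. If $t\kappa>2\eta$, the balls of radius $\eta$ around $F(0)$ and $F(te_i)$ are disjoint. Applying privacy $t$ times then gives $0.99\le e^{\eps t}(0.01+t\delta)\le0.06e$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Call the mechanism $M$, and suppose first that $\eps=1$. Let $H=F(\cR_1)$, so that $K\subseteq H-H$. Sums of sets are Minkowski sums.

\begin{claim}\label{clm:step}
For every integer $1\le m\le n$,
$$
H\subseteq\frac1{8m}\big(F(\cD_m)+2\eta B\big)+\frac78H .
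$$
\end{claim}
\begin{proof}
Put $e_0=0$. For a probability distribution $p$ on $\{0,\ldots,d\}$, write $F(p)=\sum_ip_iF(e_i)$. These points are exactly the elements of $H$. Fix $p$, draw $i_1,\ldots,i_m$ independently from it, and let $Y=\sum_\ell e_{i_\ell}\in\cD_m$. Let $G$ be the event that $\|M(Y)-F(Y)\|\le\eta$.

The distributions $M(y)$, for $y\in\cD_m$, have densities $f_y$ with respect to $M(0)$. After discarding a null set, they satisfy $f_y\le e^{\|y-y'\|_1}f_{y'}$ everywhere. Since $\Pr[G]\ge0.99$, we can fix an output $o$ with $\Pr[G\mid M(Y)=o]\ge0.99$.

Changing $i_\ell$ moves $Y$ by at most $2$. By Bayes' rule, $\Pr[i_\ell=i\mid M(Y)=o]\le e^2p_i$. Therefore the distribution
$$
\hat p_i=\frac1m\sum_{\ell=1}^m\Pr[i_\ell=i\mid M(Y)=o,\ G]
$$
satisfies $\hat p_i\le e^2p_i/0.99\le8p_i$. It follows that $p=\frac18\hat p+\frac78p'$ for some probability distribution $p'$.

Under the same conditioning, $F(Y)$ always lies in $o+\eta B$. Its mean $mF(\hat p)$ lies there too, by convexity. Hence $mF(\hat p)$ is within $2\eta$ of a point of $F(\cD_m)$.
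\end{proof}

Next, $F(\cD_m)$ is covered by at most $e^{2m}$ balls of radius $2\eta$. To see this, take a maximal subset of $F(\cD_m)$ with pairwise distances greater than $2\eta$. The balls of radius $\eta$ around its points are disjoint, and each has probability at least $0.99e^{-m}$ under $M(0)$. So the subset has at most $e^m/0.99\le e^{2m}$ points.

Now fix an integer $1\le m\le n$. Let $T\ge0$ be the least integer with $m(15/16)^T\le1$, and for $0\le j<T$ put $m_j=\lceil m(15/16)^j\rceil\le2m(15/16)^j$. Applying Claim~\ref{clm:step} with $m_0,m_1,\ldots$ in turn gives
$$
H\subseteq\sum_{j<T}\frac{(7/8)^j}{8m_j}\big(F(\cD_{m_j})+2\eta B\big)+(7/8)^TH .
$$
The last summand lies in $(2\eta/m)B$, because $(7/8)^T\le1/m$ and $\kappa\le2\eta$. Cover each of the other summands as above. We obtain a cover of $H$ by at most $\exp(2\sum_jm_j)\le e^{64m}$ balls, of radius at most
$$
\frac{4\eta}{8m}\sum_{j\ge0}\Big(\frac{14}{15}\Big)^j+\frac{2\eta}m\le\frac{10\eta}m .
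$$
Thus $mK$ is covered by at most $e^{128m}$ balls of radius $20\eta$.

We turn to general $\eps$. If $r<1/\eps$, one ball suffices by Claim~\ref{clm:two}. Otherwise let $t=\lfloor1/\eps\rfloor$ and $m=\lfloor r/t\rfloor\ge1$. The mechanism $y\mapsto M(ty)/t$ is $1$-differentially private on $\cD_m$ and has noise $\eta/t$. By the case already proved, $mtK$ is covered by at most $e^{128m}$ balls of radius $20\eta$. Since $r\le2mt$ and $m\le2\eps r$, the theorem follows.
\end{proof}

\subsection*{Consequences of the covering bound}

In the three corollaries below, $F$, $\eps$, $n$ and $\eta$ are as in Theorem~\ref{thm:cover}. The first says that, for counting queries, the databases in De's packing theorem~\cite[Theorem 2.1]{De12} need not be integral.

\begin{corollary}\label{cor:pack}
Let $x_1,\ldots,x_N\in\R^d$ satisfy $\|x_i-x_1\|_1\le r$, where $0<r\le n$, and let $\|F(x_i)-F(x_j)\|\ge\Delta$ for $i\ne j$. If $N>e^{\eps r}$, then $\eta=\Omega(\Delta)$.
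\end{corollary}
\begin{proof}
The points $F(x_i-x_1)/256$ lie in $(r/256)K$. By Theorem~\ref{thm:cover}, two of them lie in one ball of radius $40\eta$. Hence $\Delta/256\le80\eta$.
\end{proof}

\begin{corollary}\label{cor:vol}
For every $m\ge1$ and every linear map $P$ from $\R^k$ onto $\R^m$,
$$
\eta=\Omega\left(\min\Big\{n,\frac m\eps\Big\}\cdot\Big(\frac{\vol(PK)}{\vol(PB)}\Big)^{1/m}\right).
$$
\end{corollary}
\begin{proof}
Take $r=\min\{n,m/(256\eps)\}$ and apply $P$ to the cover of $rK$. Comparing volumes gives $r^m\vol(PK)\le e^m(40\eta)^m\vol(PB)$.
\end{proof}

For the Euclidean norm, orthogonal projections $P$ and $n\ge k/\eps$, the bound reads $\Omega(m^{3/2}\vol(PK)^{1/m}/\eps)$. This is the lower bound against which the mechanisms of~\cite{HT10,BDKT12} are measured. It therefore holds for the ordinary definition of privacy, for all $\eps\le1$, and for databases whose size does not depend on $d$.

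The last consequence compares the two models at every size. Its proof applies the exponential mechanism~\cite{MT07} from coarse scales to fine ones. Multiscale mechanisms of a similar flavor appear in~\cite{HT10,BBNS19}.

\begin{corollary}\label{cor:log}
If $n$ is finite, then $F$ has a smoothly $(\eps,0)$-private mechanism on $\cR_n$ with noise $O(\eta\log^2(2+\eps n))$.
\end{corollary}
\begin{proof}
If $n\le1/\eps$, the constant answer $0$ suffices by Claim~\ref{clm:two}. Otherwise put $T=\lceil\log_2(\eps n)\rceil$ and $r_j=n2^{-j}$. Let $V_j$ be the set of centers in the cover of $r_jK$ from Theorem~\ref{thm:cover}, after discarding the balls that miss $r_jK$.

On input $x$, start from $a_0=0$. In round $j=0,\ldots,T-1$, give each $v\in V_j$ the score
$$
\sigma(v)=\inf\big\{\|x-x'\|_1:\ x'\in\R^d,\ \|F(x')-a_j-v\|\le40(j+1)\eta\big\}.
$$
Choose $v$ with probability proportional to $e^{-524\eps\sigma(v)}$, and set $a_{j+1}=a_j+v$. The output is $a_T$. Every center is within $40\eta$ of the range of $F$, so the scores are finite. For fixed $a_j$ they are $1$-Lipschitz in $x$. Moving $x$ by $t$ therefore changes the probability of any output by a factor of at most $e^{1048T\eps t}$.

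Say that $a_j$ is \emph{good} if some $x'\in\R^d$ has $\|x-x'\|_1\le r_j$ and $\|F(x')-a_j\|\le40j\eta$. Then $a_0$ is good, with $x'=0$. If $a_j$ is good, then $F(x-x')\in r_jK$, so some $v$ has score $0$. The chosen $v$ then has score less than $r_j/2$, which makes $a_{j+1}$ good, except with probability at most $e^{256\eps r_j-262\eps r_j}$. Since $\eps r_{T-1}>1$, these failure probabilities sum to at most $\sum_{i\ge0}e^{-6\cdot2^i}<0.01$.

If $a_T$ is good, its error is at most $40T\eta+r_T\kappa\le44T\eta$. To finish, run this mechanism on $x/(1048T)$ and multiply its answer by $1048T$.
\end{proof}

\section{Sharing a fractional database among integral ones}\label{sec:share}

Section~\ref{sec:volume} transfers one method of proof with a constant loss. To transfer all of them, we simulate a fractional database by integral ones. The theorem of this section mentions neither a query nor a norm.

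Call a set $\cD\subseteq(\Z^+)^d$ \emph{admissible} if it contains $\{0,1\}^d$ and is closed under decreasing entries. For such a set let $\overline{\cD}=\{x\in(\R^+)^d:\lfloor x\rfloor\in\cD\}$. The cube $\{0,1\}^d$ is admissible, and so is $\cD_n$ when $n\ge d$.

\begin{theorem}\label{thm:share}
There is a constant $C_0\ge1$ such that the following holds for all $d,J\ge1$. There are weights $c_1,\ldots,c_L$, with $L=O(J^2)$ and $\sum_\ell|c_\ell|\le322$, and a randomized map from fractional databases $x$ to integral databases $y_1,\ldots,y_L$, with these properties.
\begin{enumerate}
\item Always $y_1\le\lfloor x\rfloor$ and $y_2,\ldots,y_L\in\{0,1\}^d$.
\item Always $\|\sum_\ell c_\ell y_\ell-x\|_\infty\le2^{-J}$.
\item Let $0<\eps\le3$ and $0\le\delta\le1/10$, and let $M$ be any $(\eps,\delta)$-differentially private mechanism on an admissible set $\cD$. Let $P_x$ be the distribution of the transcript $(M(y_1),\ldots,M(y_L))$, where the calls use independent coins. Then for all $x,x'\in\overline{\cD}$ and all events $S$, with $t=\|x-x'\|_1$,
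$$
P_x(S)\le e^{C_0\eps t}\big(P_{x'}(S)+C_0\delta t\big).
$$
\end{enumerate}
\end{theorem}

Two features of the third property matter. The privacy loss does not grow with the number of calls. It is also proportional to $t$, although a tiny change in $x$ may change a share by a whole unit.

The plain binary expansion of $x$ has neither feature. We instead spread the $j$th binary digit over $\Theta(j)$ random bits. Noisy observations of these bits say exponentially little about their parity, as in masking against side channels~\cite{CJRR99}. The precise estimate is Lemma~\ref{lem:bits} in the appendix. To handle $\delta>0$, we also use the following result of Kairouz, Oh and Viswanath~\cite{KOV15} (see also~\cite{MV16}).

\begin{fact}\label{fact:kov}
Let $Q^0,Q^1$ be distributions with $Q^b(S)\le e^\eps Q^{1-b}(S)+\delta$ for all $S$ and $b\in\{0,1\}$. Define the \emph{report} on a bit $b$ as follows. With probability $\delta$ it is $b$ together with the mark ``exposed''. Otherwise it is $b$ flipped with probability $1/(1+e^\eps)$. Then there is a randomized map, not depending on $b$, that turns the report on $b$ into a sample from $Q^b$.
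\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Put $h=2^{-J}$. The entries $x_i$ are shared independently, each in the following way.
\begin{itemize}
\item Round $x_i$ up or down to a point $v$ of the grid $h\Z$, so that $\E v=x_i$.
\item Take two batches of bits, each with $40j$ bits at \emph{level} $j$, for $j=1,\ldots,J$. Let $S_j$ and $S_j'$ be the sums of the bits at level $j$ in the two batches, and put
$$
W=\sum_{j=1}^J2^{-j}S_j,\qquad W'=\sum_{j=1}^J2^{-j}S'_j .
$$
Both numbers lie in $[0,80]$. Choose the bits uniformly at random, subject to the condition that $z=v+W+W'$ is an integer.
\item Give the $i$th entry of $y_1$ the value $\max\{z-161,0\}$. Give the $i$th entries of $y_2,\ldots,y_{162}$ the values $\mathbf 1[z\ge1],\ldots,\mathbf 1[z\ge161]$. These \emph{top shares} have weight $1$, and their $i$th entries sum to $z$.
\item Use each bit at level $j$ as the $i$th entry of a share of its own, with weight $-2^{-j}$.
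\end{itemize}
The weights have total absolute value at most $162+160$. The weighted sum of the $i$th entries is $v$, and $0\le z\le x_i+161$. This proves the first two properties.

For the third, fix an event $S$ and an index $i$, and condition on the shares of all entries other than the $i$th. Let $x_i$ vary within an interval $[u,u+h]$, where $u\in h\Z$. The conditional probability of $S$ is then the linear interpolation of two numbers $p(u)$ and $p(u+h)$, where $p(v)$ is its value when $x_i$ is rounded to $v$.

\begin{claim}\label{clm:grid}
For a suitable constant $C_0\ge1$,
$$
|p(u+h)-p(u)|\le C_0h\big(\eps\min\{p(u),p(u+h)\}+\delta\big).
$$
\end{claim}
\begin{proof}
We first write $p$ in a convenient form. Let $I=\Z\cap[u,u+161]$. The joint distribution of the answers on the top shares depends only on $z\in I$; call it $Q_z$. All these shares lie in $\cD$, by admissibility. Raising $z$ by one changes exactly one top share, by one unit. Hence $Q_z$ and $Q_{z+1}$ satisfy the inequalities of $(\eps,\delta)$-differential privacy. Write $q_o(z)$ for the density of $Q_z$ at the point $o$, with respect to $\mu=\sum_{z\in I}Q_z$.

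The answer on each remaining share depends on a single bit. By Fact~\ref{fact:kov}, we may generate it from a report on that bit. Let $\rho$ be the list of all reports, and let $\chi(o,\rho)\in[0,1]$ be the probability of $S$ given $o$ and $\rho$.

Let $\nu(\rho)$ be the probability of $\rho$ when the bits are independent and uniform, with no integrality condition. Let $\E_\rho$ denote expectation in that experiment, conditioned on $\rho$. Under $\E_\rho$ the bits are still independent. An exposed bit has bias $1$, and any other bit has bias $\tau=\tanh(\eps/2)$. Here the bias of a bit is the absolute difference between the probabilities of its two values.

For a function $q$ on the integers, extended by zero to the rest of $h\Z$, define
$$
\Lambda_\rho[q](v)=h^{-1}\,\E_\rho\,q(v+W+W').
$$
For independent uniform bits the integrality condition has probability exactly $h$, by Lemma~\ref{lem:bits}(a). Bayes' rule therefore gives, for $v\in\{u,u+h\}$,
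\begin{equation}\label{eq:p}
p(v)=\sum_\rho\nu(\rho)\int\chi(o,\rho)\,\Lambda_\rho[q_o](v)\,d\mu(o).
\end{equation}
Only the values of $q_o$ on $I$ enter this formula.

Next we control the biases. Call level $j$ \emph{bad} if more than $20j$ of its bits are exposed in one of the batches. Let $j^*=j^*(\rho)$ be the largest bad level, or $0$ if there is none. Level $j$ is bad with probability at most $2\cdot2^{40j}\delta^{20j+1}\le2\delta(0.4)^{20j}$. Hence
\begin{equation}\label{eq:bad}
\sum_{\rho:\,j^*>0}\nu(\rho)\,4^{j^*}\le\delta .
\end{equation}
Let $\beta_j$ and $\beta_j'$ be the products of the biases at level $j$ in the two batches. Since $\tau\le\tanh(3/2)<0.91$, we have $\tau^{19}<1/4$. Thus
$$
\beta_j,\beta_j'\le\tau^{20j}\le\tau4^{-j}\qquad\text{for }j>j^*.
$$

We now derive two estimates from Lemma~\ref{lem:bits}. In both we put $\phi(w)=h^{-1}\E_\rho\,q(w+W')$, so that $\Lambda_\rho[q](v)=\E_\rho\,\phi(v+W)$.

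First let $q\ge0$ be arbitrary. By part (a), on $[u,u+81]$ we have
$$
0\le\phi\le\prod_j(1+\beta'_j)\cdot\max_Iq\le\tfrac32\cdot2^{j^*}\max_Iq .
$$
Also $\sum_j2^j\beta_j\le2^{j^*+1}+1$. Part (b) then gives
\begin{equation}\label{eq:crude}
\big|\Lambda_\rho[q](u+h)-\Lambda_\rho[q](u)\big|\le11\,h\,4^{j^*}\max_Iq .
\end{equation}

Second, suppose that $j^*=0$ and that $0\le q(z\pm1)\le e^\eps q(z)$ for all integers $z$. Put $q_*=q(\lceil u\rceil)$. We have $\prod_j(1-4^{-j})\ge2/3$ and $\prod_j(1+4^{-j})\le3/2$. So part (a) gives
$$
\tfrac23e^{-161\eps}q_*\le\phi\le\tfrac32e^{161\eps}q_*\qquad\text{on }[u,u+81].
$$
In particular, $\Lambda_\rho[q](u)$ and $\Lambda_\rho[q](u+h)$ are both at least a constant times the maximum of $\phi$ on this interval. Moreover, $|\phi(w+1)-\phi(w)|\le(e^\eps-1)\phi(w)$ and $\sum_j2^j\beta_j\le\tau\le\eps$. Part (b) then gives
\begin{equation}\label{eq:fine}
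\big|\Lambda_\rho[q](u+h)-\Lambda_\rho[q](u)\big|\le O(\eps h)\cdot\min\big\{\Lambda_\rho[q](u),\Lambda_\rho[q](u+h)\big\}.
\end{equation}

To apply (\ref{eq:fine}), define
$$
\tilde q_o(z)=\min_{z'\in I}e^{\eps|z-z'|}q_o(z')\qquad(z\in\Z).
$$
This function satisfies the hypothesis on $q$ in (\ref{eq:fine}). For $z\in I$,
$$
0\le q_o(z)-\tilde q_o(z)\le\sum_{z'\in I}\max\big\{q_o(z)-e^{\eps|z-z'|}q_o(z'),\,0\big\}.
$$
Applying privacy $|z-z'|\le161$ times shows that each summand has integral $O(\delta)$. Since $|I|\le162$,
\begin{equation}\label{eq:rem}
\int\max_I(q_o-\tilde q_o)\,d\mu(o)=O(\delta),\qquad\int\max_Iq_o\,d\mu(o)\le162 .
\end{equation}

Finally, use the linearity of $\Lambda_\rho$ to split the difference $p(u+h)-p(u)$ given by (\ref{eq:p}) into three parts.
\begin{itemize}
\item The reports with $j^*=0$, applied to $\tilde q_o$, contribute at most $O(\eps h)\min\{p(u),p(u+h)\}$. This follows from (\ref{eq:fine}) and from $\tilde q_o\le q_o$ on $I$.
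\item The reports with $j^*=0$, applied to $q_o-\tilde q_o$, contribute $O(\delta h)$, by (\ref{eq:crude}) and (\ref{eq:rem}).
\item The reports with $j^*>0$, applied to $q_o$, contribute $O(\delta h)$, by (\ref{eq:bad}), (\ref{eq:crude}) and (\ref{eq:rem}).
\end{itemize}
Adding the three bounds proves the claim.
\end{proof}

The distribution of the shares on which we conditioned does not depend on $x_i$. Averaging over them, we find that $P_x(S)$ is continuous and piecewise linear in $x_i$, with slope at most $C_0(\eps P_x(S)+\delta)$ in absolute value.

Join $x'$ to $x$ by moving one entry at a time, making all decreases before any increase. This path has length $t$ and stays in $\overline{\cD}$. Integrating the bound on the slope along it gives
$$
P_x(S)+\delta/\eps\le e^{C_0\eps t}\big(P_{x'}(S)+\delta/\eps\big).
$$
The third property follows from the inequality $e^a-1\le ae^a$.
\end{proof}

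\section{Transferring lower bounds for pure and approximate privacy}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds for every counting query $F$ and every norm. Let $d\le n\le\infty$, $0<\eps\le1$ and $0\le\delta\le\eps/20$. If $F$ has an $(\eps,\delta)$-differentially private mechanism on $\cD_n$ with noise $\eta$, then it has a smoothly $(\eps,\delta)$-private mechanism on $\cR_n$ whose noise and expected noise are at most $C\eta$.
\end{theorem}

Read in the other direction, this is a lower bound. If every smoothly private mechanism on $\cR_n$ needs noise $\eta^*$, then every differentially private mechanism on $\cD_n$ needs noise $\eta^*/C$. Only the constant can be improved, because a mechanism on $\cR_n$ restricts to one on $\cD_n$. The new mechanism need not coincide with the old one on integral databases, and the transfer does not require this.

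Some upper bound on $\eps$ is necessary. Consider a single count with $\eps\ge6$. Adding an integer $z$ with probability proportional to $e^{-\eps|z|}$ returns the exact answer with probability $\tanh(\eps/2)>0.99$, so the noise is $0$. No $\eps$-differentially private mechanism on $\cR_1$ has noise $0$, since $M(0)$ would have to give probability at least $0.99e^{-\eps}$ to each of infinitely many answers. Linearity is necessary for a similar reason: a nonzero Lipschitz query can vanish on all integral databases.

We first treat expected noise.

\begin{lemma}\label{lem:exp}
Let $\cD$ be admissible, $0<\eps\le1$ and $0\le\delta\le1/20$. Suppose that the counting query $F$ has a $(3\eps,2\delta)$-differentially private mechanism $M$ on $\cD$ with expected noise $\eta>0$. Then $F$ has a smoothly $(\eps,\delta)$-private mechanism on $\overline{\cD}$ with expected noise $O(\eta)$.
\end{lemma}
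\begin{proof}
Put $s=6C_0$, and choose $J$ with $2^{-J}d\kappa\le\eta$. On input $x$, share $x/s$ by Theorem~\ref{thm:share} and return
$$
\widetilde M(x)=s\sum_\ell c_\ell M(y_\ell).
$$
By linearity of $F$ and the triangle inequality,
$$
\E\|\widetilde M(x)-F(x)\|\le s\Big(\eta\sum_\ell|c_\ell|+2^{-J}d\kappa\Big)\le323s\eta .
$$
The answer is a function of the transcript. So for $t=\|x-x'\|_1\le1$,
\[
\Pr[\widetilde M(x)\in S]\le e^{\eps t/2}\big(\Pr[\widetilde M(x')\in S]+\delta t/3\big)\le e^{\eps t}\,\Pr[\widetilde M(x')\in S]+\delta t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\le1/\eps$, the constant answer $0$ has error at most $n\kappa\le4\eta$, by Claim~\ref{clm:two}. Otherwise the same claim gives $\kappa/\eps\le4\eta$. Claim~\ref{clm:boost} then provides a $(3\eps,2\delta)$-differentially private mechanism on $\cD_n$ with expected noise $7\eta$.

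Since $n\ge d$, the set $\cD_n$ is admissible. Also $\cR_n\subseteq\overline{\cD_n}$. Lemma~\ref{lem:exp} now bounds the expected noise, and Markov's inequality bounds the noise.
\end{proof}

\subsection*{Consequences of the construction}

The reduction makes few calls to the given mechanism. Since $\kappa\le2\eta$, we can take $J=\lceil\log_2(2d)\rceil$, and the expected number of calls is then $O(\log^2(2d))$. The shares are also easy to sample. Choose all bits at random except one per level, and then set the remaining bits, from level $J$ down to level $1$, so that the sum is an integer.

The construction also covers databases that are bit vectors, as in~\cite{DN03} and~\cite[Section 4]{De12}. Take $\cD=\{0,1\}^d$ in Lemma~\ref{lem:exp}. For $\eps\le1$ and $\delta\le1/20$, it shows that the optimal expected noise of any counting query on $\{0,1\}^d$ is within a constant factor of its optimal expected noise on $[0,1]^d$.

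\section{Lower bound on the database size needed for sharing}\label{sec:limit}

The shares in Theorem~\ref{thm:share} contain random bits in every entry, and this is why we assumed $n\ge d$. One might hope for a sparser scheme. The next theorem shows that none exists if the whole transcript is to be private for every mechanism.

\begin{theorem}\label{thm:limit}
Let $C\ge1$, let $n\ge8C$ be finite, and let $c_1,\ldots,c_L$ be weights with $\sum_\ell|c_\ell|\le C$. Suppose that a randomized map sends each $x\in\cR_n$ to shares $y_1,\ldots,y_L\in\cD_n$ such that
\begin{itemize}
\item always $\|\sum_\ell c_\ell y_\ell-x\|_1\le n/4$; and
\item for every $1$-differentially private mechanism $M$ on $\cD_n$, the transcript $(M(y_1),\ldots,M(y_L))$ is $C$-differentially private on $\cR_n$.
\end{itemize}
Then $d=O(C^3n)$.
\end{theorem}

For $n\ge d$ and $J\ge2$, the scheme of Theorem~\ref{thm:share} meets both conditions with a constant $C$. So the threshold for such schemes is $n=\Theta(d)$.

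\begin{proof}
Put $w=1/(32C)$ and $s=\lceil128C^2n\rceil$. We assume that $d\ge8Cs$ and derive a contradiction. Call a share \emph{light} if $|c_\ell|\le w$, and \emph{heavy} otherwise. There are at most $32C^2$ heavy shares, so together they are supported on at most $32C^2n\le s/4$ entries. For $U\subseteq\{1,\ldots,d\}$, write $y(U)=\sum_{i\in U}y_i$ and
$$
T_U=\sum_{\ell\text{ light}}|c_\ell|\,y_\ell(U).
$$

On input $0$, the average of $\E\,T_U$ over all sets $U$ of size $s$ is at most $Cns/d\le n/8$. Fix a set $U$ of size $s$ with $\E\,T_U\le n/8$. On input $0$ we then have $T_U\le n/4$ with probability at least $1/2$.

Now let $x$ be the database that spreads mass $n$ evenly over $U$. Whatever its shares are, at least $3n/4$ of this mass lies outside the supports of the heavy shares. On those entries only light shares contribute. The first condition therefore forces $T_U\ge n/2$.

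Take $M(y)=y(U)+\lambda$, where $\lambda$ has density $e^{-|\lambda|}/2$. This mechanism is $1$-differentially private. From the transcript one can compute
$$
\sum_{\ell\text{ light}}|c_\ell|\,M(y_\ell)=T_U+\xi,
$$
where $\xi$ is symmetric and independent of $T_U$. On input $0$, this quantity is at most $n/4$ with probability at least $1/4$.

For $|a|\le1/2$ we have $\E\,e^{a\lambda}=1/(1-a^2)\le e^{|a|}$. Hence $\E\,e^{-\xi/(2w)}\le e^{C/(2w)}$. So on input $x$, the probability that $T_U+\xi\le n/4$ is at most
$$
\Pr[\xi\le-n/4]\le\exp\Big(-\frac n{8w}+\frac C{2w}\Big)\le\exp\Big(-\frac n{16w}\Big)=e^{-2Cn}.
$$
The two inputs are at distance $n$. The second condition gives $1/4\le e^{Cn}e^{-2Cn}$, which is false because $Cn\ge8$.
\end{proof}

\appendix

\section{Weighted sums of biased bits}

Here we prove the estimate used in Section~\ref{sec:share}. The proof combines two classical devices. One is the extraction of a fair coin from an integer random variable~\cite{McD79}. The other is the passage from differences at one dyadic scale to differences at the next, familiar from subdivision schemes~\cite{DL02}.

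\begin{lemma}\label{lem:bits}
Let $h=2^{-J}$ and $W=\sum_{j=1}^J2^{-j}S_j$, where $S_j$ is a sum of $40j$ bits and all the bits are independent. Let $\beta_j$ be the product of the biases of the bits in $S_j$. Then the following hold for every $u\in h\Z$.
\begin{enumerate}
\item[(a)] $h\prod_j(1-\beta_j)\le\Pr[u+W\in\Z]\le h\prod_j(1+\beta_j)$.
\item[(b)] For every function $\phi:h\Z\to\R$,
$$
\frac{|\E\,\phi(u+h+W)-\E\,\phi(u+W)|}{h}\le\max_{w\in[u,u+80]}|\phi(w+1)-\phi(w)|+2\Phi\sum_{j=1}^J2^j\beta_j ,
$$
where $\Phi=\max_{w\in[u,u+81]}|\phi(w)|$ and the maxima range over points of $h\Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that each parity of $S_j$ has probability $(1\pm\beta_j)/2$. Reveal $S_J,S_{J-1},\ldots,S_1$ in this order. The number $u+W$ is an integer exactly when $u+\sum_{i\ge j}2^{-i}S_i\in2^{-j+1}\Z$ for every $j$. Given the values already revealed, and given that the earlier conditions hold, the condition at level $j$ prescribes the parity of $S_j$. Multiplying the $J$ conditional probabilities proves (a).

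For (b), put $\phi_0=\phi$ and $\phi_j(w)=\E\,\phi_{j-1}(w+2^{-j}S_j)$. Let $r_j=\sum_{i=j+1}^J40i\,2^{-i}$ and
$$
D_j=2^j\max_{w\in[u,u+r_j]}|\phi_j(w+2^{-j})-\phi_j(w)| .
$$
The left side of (b) is $D_J$. Since $r_0\le80$, the first term on the right is at least $D_0$. It is therefore enough to show that $D_j\le D_{j-1}+2^{j+1}\beta_j\Phi$.

A bit of bias $b$ can be generated by making it constant with probability $b$ and fair otherwise. Generate the bits of $S_j$ in this way. Fix $w\in[u,u+r_j]$, and consider
$$
\phi_j(w+2^{-j})-\phi_j(w)=\E\big[\phi_{j-1}(w+2^{-j}S_j+2^{-j})-\phi_{j-1}(w+2^{-j}S_j)\big].
$$
With probability $\beta_j$ no bit is fair. In that case we bound the bracket by $2\Phi$, since both of its terms are averages of values of $\phi$ on $[u,u+81]$.

Otherwise, condition on which bits are fair and on the values of all bits except the first fair one. Let $s$ be the sum of those values, and put $w'=w+2^{-j}s\in[u,u+r_{j-1}]$. The average of the bracket over the remaining bit telescopes to
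$$
\tfrac12\big(\phi_{j-1}(w'+2^{-j+1})-\phi_{j-1}(w')\big),
$$
whose absolute value is at most $2^{-j}D_{j-1}$. Combining the two cases and multiplying by $2^j$ gives the required inequality.
\end{proof}

\section{From noise to expected noise}

A mechanism with noise $\eta$ may return an arbitrary answer once in a hundred calls, and our reduction makes many calls. The following claim removes such answers by rejection sampling.

\begin{claim}\label{clm:boost}
Let $0<\eps\le1$ and $0\le\delta\le\eps/20$. Let $M$ be an $(\eps,\delta)$-differentially private mechanism for $F$ on $\cD_n$ with noise $\eta$, and suppose that $\kappa/\eps\le4\eta$. Then $F$ has a $(3\eps,2\delta)$-differentially private mechanism $M'$ on $\cD_n$ with expected noise $7\eta$. It makes at most $1/0.99$ calls to $M$ in expectation.
\end{claim}
\begin{proof}
Write $M_y$ for the distribution of $M(y)$. On input $y$, the mechanism $M'$ draws $o$ from $M_y$ and accepts it with probability
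$$
g_y(o)=\exp\Big(-\frac{\eps}{4\kappa}\max\big\{\|o-F(y)\|-\eta,\,0\big\}\Big).
$$
It repeats until it accepts, and releases only the accepted answer. The probability of acceptance, $Z_y=\int g_y\,dM_y$, is at least $0.99$. The expected error is therefore at most
$$
\eta+\frac1{0.99}\,\max_{a\ge0}\,ae^{-\eps a/(4\kappa)}=\eta+\frac{4\kappa}{0.99\,e\,\eps}\le7\eta .
$$

Let $\|y-y'\|_1\le1$. Then $g_y\le e^{\eps/4}g_{y'}$ and $0\le g_{y'}\le1$. The privacy of $M$ gives, for every event $S$,
$$
\int_Sg_y\,dM_y\le e^{5\eps/4}\int_Sg_{y'}\,dM_{y'}+e^{1/4}\delta .
$$
Taking $S=\R^k$ and exchanging $y$ with $y'$ gives $Z_{y'}\le(e^{5\eps/4}+1.3\delta)Z_y\le e^{3\eps/2}Z_y$. Dividing the previous display by $Z_y$, we conclude that
\[
\Pr[M'(y)\in S]\le e^{11\eps/4}\,\Pr[M'(y')\in S]+1.3\delta .\qedhere
\]
\end{proof}

\end{document}
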